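# Multiple Indefinite Kernel Learning Is Generically Consistent Exactly When Kernels Outnumber Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers built from several kernels centered at the training points can be trained by convex mixed norm regularization, whether or not the kernels are positive definite. We ask when this method, suitably regularized, is consistent for every distribution. On a $d$-dimensional cube, a Baire-generic family of $\tau$ continuous or smooth kernels is universally consistent if $\tau\ge d+1$. If $\tau\le d$, a generic family fails on a noise-free problem, even with a bias term. The same threshold holds in probability: after an arbitrarily small Gaussian perturbation of their Chebyshev coefficients, analytic kernels are almost surely universally consistent if and only if $\tau\ge d+1$. Yet no nonzero linear combination of them is semidefinite. With $\tau\ge d+2$ such kernels and regularization tuned to the smoothness, the clipped solution attains the minimax regression rate on Hölder classes up to logarithms, uniformly over all input distributions.

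## 1. Introduction

Many similarity measures are not Mercer kernels. Kowalski, Szafranski and Ralaivola (2009) proposed to use several of them as they are, by centering each kernel at each training point and penalizing a mixed norm of the coefficients. The resulting method, multiple indefinite kernel learning (MIKL), is a convex program, and they bounded its generalization gap.

A small gap is only half of what is needed, since the hypothesis class must also contain a good classifier. For a universal Mercer kernel, positivity guarantees this under every distribution (Steinwart, 2005). Without positivity, kernels centered on the data may be unable to fit those same data. Analyses of general indefinite kernels therefore assume that the kernel suits the unknown distribution (Balcan et al., 2008; Wu & Zhou, 2008; Sun & Wu, 2011).

We show that the number of kernels can take the place of positivity, and we determine how many are needed. Our contributions are the following.

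- For continuous kernels on a compact metric space, we give a necessary and sufficient condition for universal consistency. It is the same for all the mixed norms of MIKL (Theorem 1).
- A generic family of $\tau$ kernels satisfies this condition exactly when $\tau$ exceeds the covering dimension of the space. On a cube, generic smaller families violate it (Theorem 2).
- Randomly perturbed analytic kernels on $[-1,1]^d$ satisfy it with probability one exactly when $\tau\ge d+1$ (Theorem 3). For $\tau\ge d+2$, they give nearly minimax rates after clipping and tuning (Theorem 4). One draw of the kernels serves all distributions, including those chosen after the draw.

Section 2 gives the setting and the criterion. Sections 3 and 4 treat generic and random kernels. Section 5 shows that no finite family of sigmoid kernels works in all dimensions. Section 6 discusses related work. The Appendix states the main external results that we use.

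## 2. MIKL and Blind Measures

### 2.1. Notational Conventions

We write $|u|_+=\max(u,0)$, set $\mathrm{sign}(0)=+1$, and let $\pi f$ be the function $f$ clipped to $[-1,1]$. Measures are finite signed Borel measures, and $\mu(h)=\int h\,d\mu$. The symbol $\|\cdot\|$ denotes the total variation of a measure, the Euclidean norm of a vector, or the operator norm of a matrix. The semidefinite order is $\preceq$.

### 2.2. Setting

Let $\mathcal X$ be a compact metric space and $\mathcal K=(k_1,\dots,k_\tau)$ a family of continuous real functions on $\mathcal X\times\mathcal X$. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $D$ on $\mathcal X\times\{-1,+1\}$. Put $f_\alpha=\sum_{i,t}\alpha_{it}k_t(x_i,\cdot)$. MIKL returns the sign of $\hat f=f_{\hat\alpha}$, where $\hat\alpha$ is any measurably chosen solution of

$$\min_{\alpha\in\mathbb R^{n\tau}}\ \sum_{i=1}^n|1-y_if_\alpha(x_i)|_+^2+\frac{\lambda_n}{q}\|\alpha\|_{pq;r}^q .\tag{1}$$

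Here $p,q,r\in\{1,2\}$, and

$$\|\alpha\|_{pq;1}^q=\sum_i\Big(\sum_t|\alpha_{it}|^p\Big)^{q/p},\qquad \|\alpha\|_{pq;2}^q=\sum_t\Big(\sum_i|\alpha_{it}|^p\Big)^{q/p}.$$

Let $s$ be the exponent attached to the index $i$, so that $s=q$ if $r=1$ and $s=p$ if $r=2$. Set

$$\Omega(\alpha)=n^{1-1/s}\|\alpha\|_{pq;r},\qquad \nu_n=\frac{\lambda_n}{q\,n^{1+q(1-1/s)}}.$$

Let $R(f)=\mathbb E|1-Yf(X)|_+^2$, with empirical version $R_n$. Problem (1) minimizes $R_n(f_\alpha)+\nu_n\Omega(\alpha)^q$. We call $(\lambda_n)$ *admissible* if $\nu_n\to0$ and $n\nu_n^4/\ln n\to\infty$. The method is *universally consistent* if, for every $D$, its misclassification probability tends in probability to the Bayes error.

For compact $Z\subseteq\mathcal X$, let $V_Z$ be the span of the functions $k_t(z,\cdot)$ with $z\in Z$ and $t\le\tau$. We write $f^*(x)=\mathbb E[Y\mid X=x]$.

### 2.3. A Criterion for Consistency

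**Definition 1.** The potentials of a measure $\mu$ are $U_t\mu(x)=\int k_t(x,x')\,d\mu(x')$. A nonzero measure is *blind* if all its potentials vanish on its own support. The family $\mathcal K$ is *universal* if it has no blind measure.

For one Mercer kernel, a blind measure satisfies $\iint k\,d\mu\,d\mu=0$, so its potential vanishes everywhere. Definition 1 then agrees with the usual notion of universality (Micchelli et al., 2006).

**Lemma 1.** *Let $Z$ be the support of the input distribution. If $(\lambda_n)$ is admissible, then $R(\hat f)\to\inf_{V_Z}R$ in probability.*

*Proof.* Hölder's inequality gives $\|\alpha\|_1\le\tau\Omega(\alpha)$. Comparison with $\alpha=0$ then shows that $\|\hat\alpha\|_1\le B_n:=\tau/\nu_n$ for large $n$.

Following Ben-David et al. (2008), enlarge the class by also allowing centers in a ghost sample $S'$. The enlarged class does not change when points are exchanged between $S$ and $S'$. It is $B_n$ times the absolutely convex hull of $2n\tau$ bounded functions. Symmetrization, contraction and Massart's lemma give

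$$\mathbb E\sup_{\|\alpha\|_1\le B_n}|R(f_\alpha)-R_n(f_\alpha)|=O\big(B_n^2\sqrt{\ln n/n}\big)=o(1).$$

Fix $f=\sum_lc_lk_{t_l}(z_l,\cdot)\in V_Z$ and $\varepsilon>0$. Replace each $k_{t_l}(z_l,\cdot)$ by the average of $k_{t_l}(x_i,\cdot)$ over the $n_l$ sample points in a small fixed ball around $z_l$. For small enough balls this gives $\alpha$ with

$$R(f_\alpha)\le R(f)+\varepsilon,\qquad \Omega(\alpha)\le\sum_l|c_l|(n/n_l)^{1-1/s}.$$

Each ball has positive probability, so $\Omega(\alpha)$ is bounded by a constant with probability tending to one. Comparing $\hat\alpha$ with $\alpha$ yields $R(\hat f)\le R(f)+\varepsilon+o_P(1)$. Finally, $\hat f\in V_Z$ almost surely. □

**Theorem 1.** *Fix $p,q,r$ and an admissible $(\lambda_n)$.*

*(a) If $\mathcal K$ is universal, MIKL is universally consistent.*

*(b) Otherwise, for every $\theta<1/2$, there is a distribution with Bayes error zero on which the error of MIKL exceeds $\theta$ with probability tending to one.*

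*Proof.* (a) A nonzero measure on $Z$ that annihilates $V_Z$ would be blind. By the Hahn–Banach theorem, $V_Z$ is dense in $C(Z)$, so $\inf_{V_Z}R=R(f^*)$. We also have

$$R(f)\ge\mathbb E(Y-\pi f(X))^2=R(f^*)+\|\pi f-f^*\|_{L^2(D)}^2 .$$

The excess classification error is at most $\|\pi f-f^*\|_{L^2(D)}$, so Lemma 1 gives the claim.

(b) Let $\mu=y|\mu|$ be blind, with $\|\mu\|=1$, support $Z$ and $y(x)\in\{-1,+1\}$. Let $Z_0\subseteq Z$ be the common zero set of $V_Z$. Countably many elements of $V_Z$ already have $Z_0$ as their common zero set. For small $\varepsilon>0$, a rescaled generic combination of finitely many of them gives $g\in V_Z$ with

$$\|g\|_\infty\le\varepsilon,\qquad |\mu|(\{g=0\}\setminus Z_0)\le\varepsilon .$$

After changing the sign of $\mu$, and then of $g$, if necessary, the set $E=(Z_0\cap\{y=-1\})\cup\{yg<0\}$ satisfies $|\mu|(E)\ge(1-\varepsilon)/2$.

Let $X$ have law proportional to $(1-yg)^{-1}|\mu|$, and let $Y=y(X)$. The derivative of $R$ at $g$ in a direction $f\in V_Z$ is proportional to $\mu(f)=0$. The loss lies above its tangent at any $v$. If $v<0$, it exceeds that tangent by at least $v^2$ on $[0,\infty)$. Hence, for $f\in V_Z$,

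$$R(f)-R(g)\ge\mathbb E\big[g(X)^2\,\mathbb I\big(Yg(X)<0\le Yf(X)\big)\big].$$

By Lemma 1, the part of $\{yg<0\}$ that $\hat f$ classifies correctly has mass $o_P(1)$. On $Z_0$ the prediction is $+1$. The error is therefore at least $(1-\varepsilon)^2/(2+2\varepsilon)-o_P(1)$. □

If a blind measure has finite support, changing the training rule does not restore consistency. Choose its sign so that some atom is negative. Since $\mu(f)=0$, every $f\in V_Z$ misclassifies an atom.

### 2.4. Expected Number of Kernels

In dimension $d$, a measure with $L$ atoms has $L(d+1)-1$ parameters up to scaling. Being blind imposes $L\tau$ equations. For every $L$, the equations outnumber the parameters exactly when $\tau\ge d+1$. This count suggests the threshold, but it neither produces solutions nor covers infinite supports. The next two sections do both.

## 3. Generic Kernels

Let $\mathcal B$ be $C(\mathcal X\times\mathcal X)$ or its subspace of symmetric kernels. When $\mathcal X=[-1,1]^d$, we also allow $C^\gamma$ in place of $C$, for any $\gamma\in\{1,2,\dots,\infty\}$. Each of these spaces is completely metrizable in its usual topology. On the cube, the polynomials in $\mathcal B$ are dense in $\mathcal B$.

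### 3.1. Too Few Kernels

**Proposition 1.** *Let $\mathcal X=[-1,1]^d$ and $\tau\le d$. There is a dense subset of $\mathcal B^\tau$, open for the uniform norm, in which every family has a finitely supported blind measure of total mass zero.*

*Proof.* Start from polynomial kernels $k_t$ of degree at most $N$. Let $\psi(x)\in\mathbb R^M$ list the monomials of degree at most $N$, and put $L=M+1$. Choose distinct interior points $z_1,\dots,z_L$ such that $\psi(z_1),\dots,\psi(z_M)$ is a basis. For $\mathbf x=(x_1,\dots,x_L)$ near $\mathbf z$, there are smooth weights $c_l(\mathbf x)$, with $c_L=1$, such that

$$\mu_{\mathbf x}=\sum_lc_l(\mathbf x)\delta_{x_l}$$

annihilates $\psi$. In particular, $\mu_{\mathbf x}$ has total mass zero.

By Hermite interpolation, choose polynomials $g_t$ that vanish at every $z_l$ and whose gradient there is the $t$th coordinate vector. This is possible because $\tau\le d$. Choose also a polynomial $w$ with $w(z_l)=\mathbb I(l=L)$. For $\varepsilon>0$, set

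$$\tilde k_t(x,x')=k_t(x,x')+\varepsilon\big(g_t(x)w(x')+w(x)g_t(x')\big).$$

The potentials of $\mu_{\mathbf x}$ at its atoms are

$$F_{lt}(\mathbf x)=\varepsilon\big(g_t(x_l)\mu_{\mathbf x}(w)+w(x_l)\mu_{\mathbf x}(g_t)\big).$$

Thus $F(\mathbf z)=0$, and the differential of $F$ at $\mathbf z$ sends $v\in\mathbb R^{L\times d}$ to

$$\varepsilon\Big(v_{lt}+\mathbb I(l=L)\sum_{j}c_j(\mathbf z)v_{jt}\Big)_{l\le L,\ t\le\tau}.$$

For each $t$, this map is triangular with diagonal $\varepsilon(1,\dots,1,2)$. It is therefore onto. By Lemma A, every family uniformly close to $(\tilde k_t)$ has some $\mu_{\mathbf x}$ as a blind measure. Letting $\varepsilon\to0$ proves density. □

### 3.2. Enough Kernels

**Proposition 2.** *If $\mathcal X$ has covering dimension $d<\tau$, the universal families form a dense $G_\delta$ subset of $\mathcal B^\tau$.*

*Proof.* For $h\in C(\mathcal X)$, let $E_h$ be the set of families that have a blind measure with $\|\mu\|\le1$ and $\mu(h)\ge1$. The non-universal families are the union of the $E_h$ over a countable dense set of functions $h$. By Baire's theorem, it suffices to show that each $E_h$ is closed and has empty interior.

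Let families in $E_h$ converge to $\mathcal K$, with blind measures $\mu_j$. Along a subsequence, $\mu_j$ converges weak-* to a measure $\mu$ with $\|\mu\|\le1$ and $\mu(h)\ge1$. By equicontinuity, the potentials converge uniformly. Each point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_j$, so $\mu$ is blind for $\mathcal K$. Hence $E_h$ is closed.

Now let $O\subseteq\mathcal B^\tau$ be open and nonempty. There is a continuous map $\psi:\mathcal X\to\mathbb R^M$ such that:

- its image lies in a semialgebraic set $\Sigma$ of dimension at most $d$;
- $h$ is uniformly within $1/2$ of a linear combination of its coordinates;
- $O$ contains a family of the form $k_t(x,x')=\psi(x)^\top A_t\psi(x')$.

On the cube, take the monomials up to a high degree. In general, take a partition of unity subordinate to a fine open cover in which each point lies in at most $d+1$ sets. Then $\Sigma$ is the $d$-skeleton of a simplex.

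Let $\mathbb A$ be the space of tuples $(A_1,\dots,A_\tau)$, with symmetric matrices in the symmetric case. Suppose that $A\in\mathbb A$ gives a family in $E_h$, with blind measure $\mu$. Then $m=\mu(\psi)$ is nonzero and lies in the span of $\psi(\operatorname{supp}\mu)$. Choose a basis $z_1,\dots,z_L$ of this span from $\psi(\operatorname{supp}\mu)$. For some unit vector $c\in\mathbb R^L$,

$$z_l^\top A_t\sum_jc_jz_j=0\qquad(l\le L,\ t\le\tau).\tag{2}$$

For fixed independent $z_l$ and fixed $c$, these are $L\tau$ independent linear conditions on $A$, because $A_t\mapsto A_tm$ is onto even for symmetric matrices. The semialgebraic set of such triples $(z,c,A)$, with $z\in\Sigma^L$, thus has dimension at most

$$Ld+(L-1)+\dim\mathbb A-L\tau<\dim\mathbb A .$$

The projections of these sets to $\mathbb A$, for $L=1,\dots,M$, cannot cover the nonempty open set of tuples that give families in $O$. Hence $O\not\subseteq E_h$. □

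**Theorem 2.** *The universal families are residual in $\mathcal B^\tau$ if $\tau>\dim\mathcal X$, and are not dense otherwise. If $\mathcal X=[-1,1]^d$ and $\tau\le d$, all families in an open dense set are non-universal, and remain so when a constant kernel is added.*

*Proof.* Proposition 2 gives the first claim. Proposition 1 gives the claims for the cube, since a constant kernel annihilates measures of total mass zero.

For a general space with $\dim\mathcal X\ge\tau$, take the map $u$ of Theorem B and put $k_t(x,x')=(u_t(x)+u_t(x'))/2$. Every nearby family has a point $x$ at which all its diagonal values vanish. The Dirac mass at $x$ is then blind. □

## 4. Random Kernels

A residual set can have probability zero, and Baire's theorem gives no rates. We now remove both limitations for analytic kernels on $\mathcal X=[-1,1]^d$.

### 4.1. The Model

For $j\in\mathbb N^d$, let $T_j$ be the tensor Chebyshev polynomial, of total degree $|j|$. For $0<\rho<1$, put

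$$\Psi_j(x)=(1-\rho^2)^{d/2}\rho^{|j|}T_j(x),$$

so that $\|\Psi(x)\|\le1$. Let $k_1^0,\dots,k^0_\tau$ be any kernels that are real-analytic in a neighborhood of $\mathcal X\times\mathcal X$. They may be equal, or zero. Their Chebyshev coefficients decay geometrically. We fix any $\rho$ close enough to one that $k^0_t(x,x')=\Psi(x)^\top B_t\Psi(x')$, where the infinite matrices $B_t$ have bounded entries. For an arbitrary $\sigma>0$, set

$$k_t(x,x')=\Psi(x)^\top A_t\Psi(x'),\qquad A_t=B_t+\sigma\Xi_t,\tag{3}$$

where all entries of $\Xi_1,\dots,\Xi_\tau$ are independent standard normal variables. If the $k_t^0$ are symmetric, we may use $\Xi_t+\Xi_t^\top$ instead. All results below cover both versions.

Let $\psi(x)\in\mathbb R^M$ and $A_t^N$ be the truncations to indices $|j|\le N$, so that $M\le(N+1)^d$. For fixed $m$, the vectors $A_t^Nm$ are independent and Gaussian, with covariance at least $\sigma^2\|m\|^2I$.

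By the Borel–Cantelli lemma, the $(j,j')$ entry of $A_t$ is almost surely $O(1+|j|+|j'|)$. Hence the $k_t$ are analytic near $\mathcal X\times\mathcal X$. Moreover, for a finite random constant $C_\omega$ and all $N$,

$$\|A_t^N\|\le C_\omega(N+1)^{d+1},\qquad \sup_{x,x'}|k_t(x,x')-\psi(x)^\top A_t^N\psi(x')|\le C_\omega\rho^{N/2}.\tag{4}$$

The span of these kernels contains no nonzero Mercer kernel, even locally or up to finite rank.

**Proposition 3.** *Almost surely, for every nonzero $b\in\mathbb R^\tau$ and every nonempty open $O\subseteq\mathcal X$, the symmetrized Gram matrices of $\sum_tb_tk_t$ on finite subsets of $O$ have arbitrarily many eigenvalues of each sign.*

*Proof.* Fix $L$. Take infinitely many disjoint sets of indices, each split into $2\tau$ groups $J_t^\pm$ of size $L$. For one such set, consider the following event: for each $t$, the corresponding block of $A_t$ is within $1/(2\tau)$ of the diagonal matrix equal to $\pm1$ on $J_t^\pm$ and to $0$ elsewhere. These events are independent, with probabilities bounded below, so one of them occurs almost surely. On that block, the quadratic form of $\sum_tb_tA_t$ is positive definite on one $L$-dimensional subspace and negative definite on another, for every $b\ne0$.

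Now use the feature map $\Psi'$ with a parameter $\rho'\in(\rho,1)$. This rescales the rows and columns of the $A_t$ and makes them bounded operators on $\ell^2$. By analyticity, the span of $\Psi'(O)$ is dense in $\ell^2$. Both subspaces can therefore be approximated within this span, and definiteness persists. □

### 4.2. A Substitute for Positivity

If $m$ lies in the absolutely convex hull of $\psi(Z)$, then $\max_{x\in Z}|\psi(x)^\top m|\ge\|m\|^2$. This is what positivity provides. We prove a comparable bound, simultaneously for all $Z$, with the identity matrix replaced by the $A_t^N$.

Fix the constants

$$c=3d+3,\qquad b=52(c+2+5\tau),\qquad\kappa=b^2 .$$

For $\delta$ a negative power of two, put

$$\Lambda=1/\delta,\qquad N=\lceil\ln^2\Lambda\rceil,\qquad H=\lfloor\log_2M\rfloor+1,\qquad\varepsilon_*=\delta^{\kappa(H+1)} .$$

Then $\ln(1/\varepsilon_*)=O(\ln\Lambda\,\ln\ln\Lambda)$. Almost surely, for all small $\delta$, the two bounds in (4) are at most $\Lambda$ and $\varepsilon_*/2$ respectively.

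For compact $Z\subseteq\mathcal X$, let $\Delta_Z(\eta)$ be the least dimension of a linear subspace that is within distance $\eta$ of every point of $\psi(Z)$. We call $Z$ *$\delta$-thick* if at most $\Delta_Z(\delta)/4$ of its points lie in connected components of sup-norm diameter less than $\delta$.

**Proposition 4.** *Let $\tau\ge d+1$ and let $\delta$ be small enough. Outside an event of probability at most $\delta$, the following holds whenever $\max_t\|A_t^N\|\le\Lambda$. Let $Z\subseteq\mathcal X$ be any compact set, required to be $\delta$-thick if $\tau=d+1$. Then every $m$ in the absolutely convex hull of $\psi(Z)$ with $\|m\|\ge\delta$ satisfies*

$$\max_{t}\max_{x\in Z}|\psi(x)^\top A_t^Nm|>\varepsilon_* .\tag{5}$$

*Proof.* Suppose that $(Z,m)$ violates (5). We encode this pair by an element of a deterministic finite list, and then take a union bound. Throughout, $\delta$ is small in terms of $d,\tau,\sigma$ only. We repeatedly use that $N$, $M$ and $H$ are bounded by powers of $\ln\Lambda$.

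**Step 1: a scale.** We have $\Delta_Z(\delta^\kappa)\ge1$ and $\Delta_Z\le M<2^H$. So some $h\in\{1,\dots,H\}$ satisfies

$$\Delta_Z(\delta^{\kappa(h+1)})\le2\Delta_Z(\delta^{\kappa h}).$$

Put $\bar a=\kappa(h+1)$, $\varepsilon=\delta^{\bar a}$, $\Delta=\Delta_Z(\delta^{\kappa h})$ and $v(x)=\psi(x)/\varepsilon$. Then $\varepsilon\ge\varepsilon_*$, and $v(Z)$ lies within distance one of a subspace of dimension at most $2\Delta$.

**Step 2: two kinds of nets.** Given a matrix $W\succeq I$ and an integer $a\ge1$, let $F=W^{-1/2}v$ and

$$Y_d=\{x\in\mathcal X:\Lambda^a\le\|F(x)\|<\Lambda^{a+1}\}.$$

Consider the hyperplanes on which one coordinate of $x$ equals a multiple of $\delta$ in $[-1,1]$. Add to them the zero set of the polynomial $\|F\|^2-\Lambda^{2a}$, unless this polynomial is identically zero. Let $Y_{d-1}$ be the part of $Y_d$ lying on these at most $\Lambda^2$ varieties.

For $e\in\{d-1,d\}$, the set $Y_e$ contains a $\delta$-net, for the pseudometric $\|F(x)-F(x')\|$, of size at most

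$$\Lambda^{ea+c}.\tag{6}$$

To see this, take the polynomials $F_j-i\delta/\sqrt M$, for $j\le M$ and integers $|i|\le\lceil\sqrt M\Lambda^{a+2}\rceil$. There are at most $\Lambda^{a+3}$ of them. Two points of $Y_d$ with the same sign pattern are at distance at most $\delta$. By Theorem C, at most $\Lambda^{e(a+3)+1}$ patterns occur on $\mathbb R^d$ when $e=d$, or on each of the varieties when $e=d-1$. One representative per pattern gives (6).

We fix these nets in advance. They depend on $h,W,a,e$, but not on $Z$ or on the random matrices.

**Step 3: the encoding.** Start from $W_0=I$. At step $l$, let $F=W_{l-1}^{-1/2}v$. Stop if $\max_Z\|F\|<\Lambda$. Otherwise define the integer *level* $a_l\ge1$ by

$$\Lambda^{a_l}\le\max_Z\|F\|<\Lambda^{a_l+1}.$$

Let $\Gamma$ be the component of $Z$ containing a maximizer. We use the sets of Step 2 for $(W_{l-1},a_l)$.

- If $\Gamma$ has diameter less than $\delta$, let $x_l$ be that maximizer and set $e_l=d$.
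- Otherwise choose $x_l\in\Gamma\cap Y_{d-1}$ and set $e_l=d-1$.

The second choice is possible. Indeed, $\Gamma$ meets one of the hyperplanes, which suffices if $\|F\|\ge\Lambda^{a_l}$ throughout $\Gamma$. If not, $\|F\|$ is nonconstant and takes the value $\Lambda^{a_l}$ on $\Gamma$, by connectedness.

Let $\tilde x_l$ be a point of the net of $Y_{e_l}$ with $\|F(\tilde x_l)-F(x_l)\|\le\delta$, and set

$$W_l=W_{l-1}+v(\tilde x_l)v(\tilde x_l)^\top .$$

The levels are nonincreasing and at most $\bar a$. The matrix determinant lemma gives

$$\Lambda^{2a_l}\le\det W_l/\det W_{l-1}\le\Lambda^{2a_l+3}.\tag{7}$$

Rounding errors do not accumulate. Consider $j\le\Lambda$ consecutive steps following step $i$. For any vector $w$ and $i<l\le i+j$,

$$|w^\top(v(\tilde x_l)-v(x_l))|\le\delta\|W_{l-1}^{1/2}w\|\le\delta\|W_{i+j}^{1/2}w\|.$$

Since $\delta\sqrt j\le1/2$, the triangle inequality yields

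$$W_{i+j}\preceq4\Big(W_i+\sum_{l=i+1}^{i+j}v(x_l)v(x_l)^\top\Big).\tag{8}$$

**Step 4: the average level is large.** Suppose that these $j$ steps all have level at most $u$. The vectors $z_l=W_i^{-1/2}v(x_l)$ have norm less than $\Lambda^{u+1}$. They lie within distance one of a subspace of dimension at most $2\Delta$. Fischer's inequality, applied to that subspace and its orthogonal complement, gives

$$\det\Big(I+\sum_lz_lz_l^\top\Big)\le(1+j\Lambda^{2u+2})^{2\Delta}\exp(j).$$

The matrix $W_i^{-1/2}W_{i+j}W_i^{-1/2}\succeq I$ has at most $j$ eigenvalues different from one. So (7) and (8) imply

$$\Lambda^{2j}\le4^j\exp(j)\,\Lambda^{4\Delta(u+2)},\qquad\text{hence}\qquad j\le4\Delta(u+2).\tag{9}$$

Taking $u=\bar a$ shows that the procedure stops after $L<\Lambda$ steps. From now on, write $a=\sum_{l\le L}a_l$.

The matrix $W_{l-1}$ is the identity on the orthogonal complement of $l-1$ vectors. Therefore

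$$l\le\Delta_Z(\eta)\quad\Longrightarrow\quad\max_Z\|W_{l-1}^{-1/2}v\|>\eta/\varepsilon.\tag{10}$$

With $\eta=\delta^{\kappa h}$, this shows that the first $\Delta$ steps take place and have level at least $\kappa$. Thus $a\ge\kappa\Delta\ge\kappa$. At most $a/b$ steps have level above $b$, and (9) bounds the number of the others. It follows that $L\le a/b+4\Delta(b+2)\le13a/b$, that is,

$$(c+2+5\tau)L\le a/4.\tag{11}$$

We also have

$$\sum_le_la_l\le(\tau-3/2)\,a.\tag{12}$$

This is immediate if $\tau\ge d+2$. Suppose that $\tau=d+1$. No point is chosen twice, because $\|W_l^{-1/2}v(x_l)\|\le1+\delta<\Lambda$. By thickness, the steps with $e_l=d$ have total level at most $\bar a\Delta_Z(\delta)/4$. On the other hand, (10) with $\eta=\delta$ gives $a\ge(\bar a-1)\Delta_Z(\delta)\ge\bar a\Delta_Z(\delta)/2$. Hence $\sum_le_la_l\le(d-1/2)a$, which is (12).

Call $\big(h,(a_l,e_l,\tilde x_l)_{l\le L}\big)$ the *record*. It determines $W=W_L$ and the span $E$ of the vectors $v(\tilde x_l)$. By (7),

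$$\Lambda^{2a}\le\det W\le\Lambda^{2a+3L}.$$

**Step 5: rounding $m$.** The stopping rule and convexity give $\|W^{-1/2}m\|\le\Lambda\varepsilon$. So the component of $m$ orthogonal to $E$ has norm at most $\Lambda\varepsilon$. Its component in $E$ lies in the image of the unit ball of $E$ under $\Lambda\varepsilon W^{1/2}$. By comparison of volumes, this ellipsoid has a $\Lambda\varepsilon$-net of size at most

$$3^L(\det W)^{1/2}\le\Lambda^{a+2L}.$$

Fix such a net for each record. Some net point $\tilde m$ satisfies $\|m-\tilde m\|\le2\Lambda\varepsilon$, and then $\delta/2\le\|\tilde m\|\le2$.

Since (5) fails, $|v(x)^\top A_t^N\tilde m|\le1+2\Lambda^2$ for $x\in Z$. Also $\|A_t^N\tilde m\|\le2\Lambda$. Applying (8) with $i=0$ and $j=L$, we obtain

$$\|W^{1/2}A_t^N\tilde m\|\le\Lambda^3\qquad\text{for all }t.\tag{13}$$

**Step 6: the union bound.** Fix a record and a net point with $\|\tilde m\|\ge\delta/2$. The projection of $A_t^N\tilde m$ on $E$ is Gaussian with covariance at least $\Lambda^{-4}I$. Its density is thus at most $(\Lambda^2/\sqrt{2\pi})^{\dim E}$. Under (13), it lies in a set of volume at most $(2\Lambda^3)^{\dim E}(\det W)^{-1/2}$. By independence over $t$, the event (13) has probability at most $\Lambda^{\tau(5L-a)}$.

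For given $h$ and $a$, there are at most $4^a$ sequences $(a_l,e_l)_l$. We keep only those satisfying (11) and (12). By (6), each has at most $\Lambda^{(\tau-3/2)a+cL}$ records, and so contributes at most

$$\Lambda^{(\tau-3/2)a+cL}\cdot\Lambda^{a+2L}\cdot\Lambda^{\tau(5L-a)}=\Lambda^{-a/2+(c+2+5\tau)L}\le\Lambda^{-a/4}.$$

The total probability is at most $H\sum_{a\ge\kappa}(4\Lambda^{-1/4})^a\le\delta$. □

By (4) and the Borel–Cantelli lemma, almost surely the conclusion of Proposition 4 holds for all sufficiently small dyadic $\delta$.

### 4.3. Almost Sure Consistency

**Theorem 3.** *The random family (3) is universal with probability one if and only if $\tau\ge d+1$. In that case, almost surely, MIKL is consistent for every distribution, every mixed norm in (1) and every admissible $(\lambda_n)$.*

*Proof.* Let $\tau\le d$. Finitely many coefficients in (3) are near any prescribed values with positive probability. Independently, a sufficiently remote tail is uniformly small with positive probability. The law of the family thus has full support in the continuous kernels, or in the symmetric ones. By Proposition 1, it is non-universal with positive probability.

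Let $\tau\ge d+1$. We first exclude blind measures with $L$ atoms. For distinct $x_1,\dots,x_L$ and a unit vector $w\in\mathbb R^L$, put

$$G(\mathbf x,w)=\Big(\sum_jw_jk_t(x_l,x_j)\Big)_{l,t}\in\mathbb R^{L\tau}.$$

The vectors $\Psi(x_l)$ are linearly independent, so $G(\mathbf x,w)$ is a nondegenerate Gaussian vector. Its density is bounded uniformly on each compact set of parameters. Cover such a set by $O(\eta^{-(Ld+L-1)})$ balls of radius $\eta$. The probability that $G$ is $C$-Lipschitz and has a zero there is $O(\eta^{L\tau-Ld-L+1})$, which tends to zero with $\eta$. Since $G$ is almost surely Lipschitz, a countable union excludes all finitely supported blind measures.

Now fix an outcome for which (4) holds and Proposition 4 applies at all small dyadic $\delta$. Suppose that $\mu$ is blind, with $\|\mu\|=1$ and infinite support. Let $Z\supseteq\operatorname{supp}\mu$ be the common zero set of its potentials. These are analytic near $\mathcal X$, so $Z$ has finitely many components by Theorem D.

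Any fixed finite subset of $Z$ has linearly independent feature vectors at a large enough degree. Since $Z$ is infinite, $\Delta_Z(\delta)\to\infty$ as $\delta\to0$. For small $\delta$, the only components of diameter less than $\delta$ are the finitely many singletons. Hence $Z$ is $\delta$-thick.

The vector $m=\mu(\psi)$ lies in the absolutely convex hull of $\psi(Z)$. It has norm at least $\delta$ for small $\delta$, because $\mu(\Psi)\ne0$. But (4) gives $|\psi(x)^\top A_t^Nm|\le\varepsilon_*/2$ on $Z$, contradicting (5). The last claim follows from Theorem 1. □

### 4.4. Distribution-Free Rates

With one more kernel, Proposition 4 applies to all sets, and in particular to the sample itself.

**Proposition 5.** *Let $\tau\ge d+2$. Almost surely there is a constant $C$ such that, for all large $J$, the following holds. For every finite set of points $x_i\in\mathcal X$ and every polynomial $P$ of degree at most $J$ with $\|P\|_\infty\le2$, there are coefficients with*

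$$\max_i|f_\alpha(x_i)-P(x_i)|\le e^{-J},\qquad\|\alpha\|_1\le\exp(CJ\ln J).$$

*Proof.* The Chebyshev coefficients of $P$ are bounded by $2^{d+1}$. Hence $P=w^\top\Psi$ with $\|w\|\le e^{c_1J}$, for a constant $c_1=c_1(d,\rho)>0$. Let $\delta$ be the largest power of two not exceeding $e^{-(c_1+1)J}$. Then $N\ge J$, and $B:=4/\varepsilon_*\le\exp(CJ\ln J)$.

Let $\mu$ be a measure on $\{x_i\}$ with $\|\mu\|\le1$. If $\|\mu(\psi)\|<\delta$, then $|\mu(P)|\le e^{-J}$. Otherwise (4) and (5) give $\max_{i,t}|U_t\mu(x_i)|\ge\varepsilon_*/2$. In both cases,

$$\mu(P)-B\max_{i,t}|U_t\mu(x_i)|\le e^{-J}.$$

By the minimax theorem, the maximum of the left side over $\mu$ equals $\min_{\|\alpha\|_1\le B}\max_i|P(x_i)-f_\alpha(x_i)|$. □

**Theorem 4.** *Let $\tau\ge d+2$. Almost every family (3) has the following property. Fix $\beta>0$, $C_0>0$ and any mixed norm in (1). Put $J=\lceil n^{1/(2\beta+d)}\rceil$ and $\lambda_n=\exp(-J\ln^2n)$. There is a constant $C$, which may depend on the kernels, such that*

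$$\mathbb E_S\|\pi\hat f-f^*\|^2_{L^2(D)}\le C\,n^{-2\beta/(2\beta+d)}(\ln n)^{2d+1}$$

*for all $n\ge2$ and all distributions $D$ whose regression function has a version $f^*:\mathcal X\to[-1,1]$ of Hölder norm $\|f^*\|_{C^\beta}\le C_0$.*

*Proof.* It suffices to treat large $n$. By Jackson's theorem, some polynomial $P$ of degree at most $J$ satisfies $\|P-f^*\|_\infty=O(J^{-\beta})$, and hence $\|P\|_\infty\le2$. Apply Proposition 5 to $P$ and the sample. The resulting $\alpha$ satisfies $\lambda_n\|\alpha\|_{pq;r}^q\le\lambda_n\|\alpha\|_1^q\le1$.

For $y=\pm1$ we have $(y-\pi u)^2\le|1-yu|_+^2\le(y-u)^2$. Comparing $\hat\alpha$ with $\alpha$ therefore gives

$$\frac1n\sum_i(y_i-\pi\hat f(x_i))^2\le\frac1n\sum_i(y_i-P(x_i))^2+7e^{-J}+\frac1n.\tag{14}$$

Comparing $\hat\alpha$ with zero gives $\|\hat\alpha\|_1\le2\tau n^2/\lambda_n$. By (4), $\hat f$ is then uniformly within $1/n$ of a polynomial of degree at most $N_1=O(J\ln^2n)$, where $N_1$ does not depend on the sample. Apply Theorem E to the space of these polynomials, and use (14). This yields

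$$\mathbb E_S\|\pi\hat f-f^*\|_{L^2(D)}^2\le2\|P-f^*\|_\infty^2+O\Big(e^{-J}+\frac{N_1^d\ln n}{n}\Big),$$

which is the stated bound. □

The rate $n^{-2\beta/(2\beta+d)}$ is minimax already for uniformly distributed inputs (Stone, 1982; Yang, 1999). No Mercer kernel can therefore improve on Theorem 4 by more than the logarithmic factor.

## 5. Sigmoid Kernels: an Illustration

The number of kernels in Theorem 2 grows with the dimension. For the sigmoid kernels $\tanh(a\langle x,x'\rangle+b)$, some growth is unavoidable however the parameters are chosen.

**Proposition 6.** *Let $\varphi:[-1,1]\to\mathbb R^\tau$ be continuous, with a convergent expansion $\varphi(u)=\sum_j\mathbf a_ju^j$ near zero. Suppose that the kernels $\varphi_t(\langle x,x'\rangle)$ form a universal family on the unit ball of every $\mathbb R^d$. Then there is $\mathbf b\in\mathbb R^\tau$ such that $\mathbf b^\top\mathbf a_j\ge0$ for all large $j$, with strict inequality infinitely often.*

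*Proof.* The spaces $\operatorname{span}\{\mathbf a_j:j\ge J\}$ equal a fixed space $E$ for all $J\ge J_0$, for some $J_0\ge1$. Suppose that no such $\mathbf b$ exists. Then no closed half-space of $E$ through the origin contains all $\mathbf a_j$ with $j\ge J_0$, so these vectors generate $E$ as a convex cone. We can thus choose $j_1,\dots,j_L\ge J_0$ and $w^*\in(0,\infty)^L$ such that the $\mathbf a_{j_l}$ span $E$ and $\sum_lw_l^*\mathbf a_{j_l}=0$.

Let $d=\sum_lj_l$, and split the coordinates into blocks of sizes $j_l$. Let $G$ be the group of $z\in\{\pm1\}^d$ whose products over the blocks all take the same value $y(z)$. For small $\theta\in(0,\infty)^L$, let $x(z)$ have coordinates $\sqrt{\theta_l}\,z_{li}$, and put $\mu=|G|^{-1}\sum_zy(z)\delta_{x(z)}$. The vector of potentials at $x(z)$ is $y(z)\Phi(\theta)$, where

$$\Phi(\theta)=\frac1{|G|}\sum_{z\in G}y(z)\,\varphi\Big(\sum_l\theta_l\sum_iz_{li}\Big).$$

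Expand $\Phi$ in powers of $\theta$. A monomial in $z$ survives the average only if its odd exponents fill an odd number of whole blocks. Hence $\Phi$ takes its values in $E$, and

$$\Phi(\theta)=\sum_lj_l!\,\theta_l^{j_l}\mathbf a_{j_l}+O\Big(\|\theta\|\sum_l\theta_l^{j_l}\Big).$$

Set $\theta_l=(\varepsilon w_l/j_l!)^{1/j_l}$. As $\varepsilon\to0$, $\Phi/\varepsilon$ converges to $\sum_lw_l\mathbf a_{j_l}$, uniformly for $w$ near $w^*$. By Lemma A, $\Phi$ has a zero for small $\varepsilon$. The corresponding $\mu$ is blind, a contradiction. □

**Corollary 1.** *No finite family of sigmoid and polynomial dot-product kernels is universal on the unit ball in every dimension.*

*Proof.* Otherwise some linear combination of their profiles has eventually nonnegative Taylor coefficients, infinitely many of them positive. It has no singularity on the real line, so it is entire by Pringsheim's theorem. It then grows faster than any polynomial on the positive axis. This is impossible, since $\tanh$ is bounded on $\mathbb R$. □

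## 6. Discussion

Kowalski et al. (2009) control the difference between training and test performance, using the sample-dependent bound of Ben-David et al. (2008). Lemma 1 uses the same symmetrization. Our results supply the approximation side that their bound leaves open.

For one indefinite kernel, Balcan et al. (2008) give guarantees when the similarity is good for the problem at hand. Wu and Zhou (2008), Sun and Wu (2011), and Guo and Shi (2019) obtain rates under approximation or source conditions that link the kernel, the target and the input distribution. Theorems 3 and 4 need no such link and place no condition on the input distribution. In exchange, they concern almost every family rather than a prescribed one.

The classical guarantees that hold for all data rest on a sign condition: definiteness (Steinwart, 2005; Micchelli et al., 2006) or conditional definiteness (Micchelli, 1986). One such kernel can suffice, but Theorem 2 shows that on a cube this behavior is exceptional. Bos et al. (2023) prove almost sure invertibility for certain fixed indefinite kernels at random points. We reverse the quantifiers: the kernels are random, and all configurations are handled at once.

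Several of our tools come from elsewhere. The duality in Theorem 1(a) is standard for universal kernels. Proposition 2 follows the category method of dimension theory (Hurewicz & Wallman, 1941), and the passage from generic to almost sure statements is in the spirit of Sauer et al. (1991). The finite-support part of Theorem 3 is Bulinskaya's argument (see Azaïs & Wschebor, 2009).

Proposition 4 balances nets against small-ball probabilities, as in random matrix theory (Rudelson & Vershynin, 2009). It also draws on entropy bounds for polynomial images (Yomdin & Comte, 2004), greedy selection (Binev et al., 2011), and the determinant potential used for linear bandits (Abbasi-Yadkori et al., 2011). The additional idea is to round each point in the metric defined by its predecessors. The same determinant then governs both the number of configurations and the probability of each.

## 7. Conclusion and Further Work

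On a $d$-dimensional cube, $d+1$ generic or randomly perturbed analytic kernels make MIKL universally consistent, and $d$ generic kernels do not. With $d+2$ perturbed analytic kernels, the clipped solution is nearly minimax.

Three questions remain. We do not know whether Theorem 4 holds for $\tau=d+1$. That theorem also uses a very small $\lambda_n$ and allows very large coefficients, so a version for kernels of finite smoothness would be numerically more attractive. Finally, the least number of sigmoid kernels that can be universal in a given dimension is undetermined.

## Appendix

**Lemma A (stable zeros).** *Let $F$ be a $C^1$ map between Euclidean spaces, defined on a neighborhood $O$ of $u_0$, with $F(u_0)=0$ and surjective differential at $u_0$. There is $\eta>0$ such that every continuous $\tilde F$ with $\sup_O\|\tilde F-F\|\le\eta$ has a zero in $O$.*

*Proof.* The map $F$ has a continuous right inverse $\zeta$ on a closed ball of some radius $\eta$ around zero. The map $w\mapsto w-\tilde F(\zeta(w))$ sends this ball into itself. Brouwer's theorem gives a fixed point. □

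**Theorem B** (Hurewicz & Wallman, 1941, Chapters V and VI). *A compact metric space of dimension at most $d$ has arbitrarily fine finite open covers in which each point lies in at most $d+1$ sets. If its dimension is at least $\tau$, it has a continuous map $u$ to $\mathbb R^\tau$ such that every continuous map uniformly close to $u$ has a zero.*

**Theorem C** (Basu et al., 2005). *Let $V\subseteq\mathbb R^d$ be an algebraic set of real dimension at most $e$, defined by polynomials of degree at most $N$. Any $s$ polynomials of degree at most $N$ realize at most $\sum_{j\le e}\binom sj4^jN(2N-1)^{d-1}$ sign patterns in $\{-,0,+\}^s$ on $V$.*

**Theorem D** (Łojasiewicz; see Bierstone & Milman, 1988). *A compact semianalytic set has finitely many connected components. This applies to the common zero set, in a closed cube, of finitely many functions analytic near the cube.*

**Theorem E** (from Györfi et al., 2002, Theorems 9.4, 9.5 and 11.4). *Let $|Y|\le1$ and let $V$ be a nonzero finite-dimensional space of continuous functions. Put $\mathcal E(g)=\mathbb E[(Y-g(X))^2-(Y-f^*(X))^2]$, with empirical version $\mathcal E_n$. For an absolute constant $C$ and all $n\ge2$,*

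$$\mathbb E\sup_{f\in V}\big[\mathcal E(\pi f)-2\mathcal E_n(\pi f)\big]\le C\,\frac{\dim V\,\ln n}{n}.$$
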